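# A Square-Root Limit on the Speed-up from Small BatchNorm Scales in a Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field analysis predicts that shrinking the BatchNorm scale $\gamma$ raises the maximal learning rate like $\gamma^{-2}$, and experiments indicate that it also shortens training. We determine how far this goes for a network with one hidden layer of width $N$. The network learns one ReLU neuron from Gaussian inputs of dimension at least proportional to $N$, by gradient descent without momentum on the population loss. For $\gamma=N^{-a}$ with $0<a<1/2$ and $a\ne1/3$, and a fixed fraction of the maximal learning rate, the loss leaves its initial plateau after order $N\gamma\log\min(1/\gamma,N\gamma^2)$ steps. We compute the constant. For $a<1/3$ the network first learns an affine function. For $a>1/3$ a single unit takes over, and it recovers the teacher with asymptotic probability at least $1/2$. No $\gamma\le1$ brings the time below order $\sqrt{N/\log N}$ at learning rates a fixed factor below the initial stability threshold. A $\sqrt N$ lower bound holds at every fixed depth when $\gamma$ is small and not trained.

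## 1 Introduction

Batch normalization (BatchNorm) standardizes the pre-activations of a network and then multiplies them by a scale $\gamma$ (Ioffe & Szegedy, 2015). Building on Karakida et al. (2019a), Wei, Stokes & Schwab (2019) estimated the largest eigenvalue of the Fisher Information Matrix (FIM) of such networks. Their estimate allows a learning rate that grows without bound as $\gamma$ decreases. They also observed that smaller initial values of $\gamma$ give a lower loss after a fixed number of epochs, and left this effect open. Davis & Frank (2022) later reported further empirical gains from small $\gamma$.

A larger learning rate does not by itself explain the observation. Decreasing $\gamma$ also shrinks the other eigenvalues of the FIM, and in our model the linearized network needs almost $N$ steps however small $\gamma$ is. Later mean-field studies of BatchNorm (Karakida et al., 2019b; Yang et al., 2019) describe curvature and gradients at initialization, so they do not determine the training time. Luo et al. (2019) analyze teacher–student dynamics with BatchNorm for a single student unit, where the width plays no role.

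The scale of a network's output is known to control feature learning (Chizat et al., 2019; Yang & Hu, 2021) and the range of usable learning rates (Atanasov et al., 2025). We borrow two mechanisms from the study of small initializations. One is the exponential growth of coupled layers, which gives logarithmic escape times in linear networks (Saxe et al., 2014). The other is the selection of the best-initialized component by superlinear growth (Ge et al., 2021; Ren et al., 2025).

In this paper, we follow the training of a wide batch-normalized ReLU network with one hidden layer, in the teacher–student model of Section 2. Up to a logarithm, the time to leave the initial plateau is proportional to $\gamma$ for scales between $N^{-1/2}$ and $1$. The first mechanism operates above $\gamma=N^{-1/3}$ and the second below it. We then prove that the best time over all $\gamma\le1$, at stable learning rates, is $N^{1/2+o(1)}$. To our knowledge, these are the first matching upper and lower bounds on training time in terms of both the BatchNorm scale and the width.

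## 2 Preliminaries

### 2.1 Network and Data

Let $x\sim\mathcal N(0,I_d)$ with $d\ge\psi N$ for a fixed $\psi>0$. The label is $y=\sigma(e\cdot x)$, where $\sigma$ is the ReLU and $e$ is a unit vector. As in Wei et al. (2019), BatchNorm uses population statistics and its shift is fixed at $\beta=0$. Hidden biases then cancel, and the network is

$$f_\theta(x)=\sum_{i=1}^N w_i\,\sigma\Big(\gamma_i\frac{W_i\cdot x}{|W_i|}\Big)+b .$$

We initialize independently $W_{ij}\sim\mathcal N(0,2/d)$ and $w_i\sim\mathcal N(0,2/N)$, and we set $\gamma_i=\gamma\in(0,1]$ and $b=\mathbb Ey$. All of $W,w,(\gamma_i),b$ are trained by

$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad L(\theta)=\tfrac12\mathbb E(f_\theta(x)-y)^2 .$$

Gradients pass through the normalization. The training time to level $\tau$ is $T_\tau=\min\{t:L(\theta_t)\le\tau\}$. Three levels will matter:

$$L_{\rm const}=\frac{\pi-1}{4\pi},\qquad L_{\rm aff}=L_{\rm const}-\frac18,\qquad L_-=L_{\rm const}-\frac1{4\pi(\pi-1)} .$$

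They are the losses of the best constant, the best affine function, and the best function of the form $c\,\sigma(-e\cdot x)+b$. All limits are taken as $N\to\infty$.

### 2.2 Fisher Information Matrix and Learning Dynamics

The FIM is $I_\theta=\mathbb E[\nabla_\theta f\otimes\nabla_\theta f]$, and the associated stability threshold is $2/\lambda_{\max}(I_\theta)$. For our network, the estimate of Wei et al. (2019) is $\lambda_{\max}\approx N\gamma^2/2\pi$, which gives

$$\eta_*=\frac{4\pi}{N\gamma^2}.$$

This estimate is accurate when $N\gamma^2\to\infty$, but the initial FIM does not reveal the speed-up.

**Proposition 2.1.** *With probability tending to one,*

$$\lambda_{\max}(I_{\theta_0})=(1+o(1))\Big(1+\frac1\pi+\frac{N\gamma^2}{2\pi}\Big).$$

*If $\gamma\to0$ and $\eta\le2/\lambda_{\max}(I_{\theta_0})$, then gradient descent on the network linearized at $\theta_0$ keeps the loss above $L_{\rm const}-o(1)$ for any $o(N/\log N)$ steps.*

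## 3 Theory

We first give the exact recursions and their leading terms. We then state the law for the training time and the lower bounds. Proofs are in the Supplementary Material.

### 3.1 Order Parameters and Their Recursions

Put $m=(2\pi)^{-1/2}$, $c_i=w_i|\gamma_i|$, $n_i=\operatorname{sgn}(\gamma_i)W_i/|W_i|$ and $u_i=W_i\cdot e$. For unit vectors $n,n'$, the covariance of $\sigma(n\cdot x)$ and $\sigma(n'\cdot x)$ is $\kappa(n\cdot n')$, where (Cho & Saul, 2009)

$$\kappa(z)=\frac z4+\kappa_2(z),\qquad \kappa_2(z)=\frac{\sqrt{1-z^2}+z\arcsin z-1}{2\pi}.$$

We have $0\le\kappa_2(z)\le z^2$, $|\kappa_2'(z)|\le|z|$, and $0<\kappa'\le1/2$ on $(-1,1]$. Define

$$r=\mathbb E(f-y)=m\sum_ic_i+b-\mathbb Ey,$$

$$\Phi_i=\operatorname{Cov}\big(y-f,\sigma(n_i\cdot x)\big)=\kappa(n_i\cdot e)-\sum_jc_j\kappa(n_i\cdot n_j),$$

$$\Psi_i=(I-n_in_i^\top)\Big[\kappa'(n_i\cdot e)e-\sum_jc_j\kappa'(n_i\cdot n_j)n_j\Big].$$

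One gradient step is

$$\begin{aligned}\Delta w_i&=\eta|\gamma_i|(\Phi_i-mr),&\Delta\gamma_i&=\eta\operatorname{sgn}(\gamma_i)w_i(\Phi_i-mr),\\ \Delta W_i&=\eta w_i\gamma_i\Psi_i/|W_i|,&\Delta b&=-\eta r.\end{aligned}\tag{1}$$

The mean error $r$ limits the learning rate. We will show that, after a common change of time, the units approximately follow

$$w_i'=\gamma_iu_i,\qquad u_i'=\gamma_iw_i,\qquad\gamma_i'=w_iu_i.\tag{2}$$

At first $w_i$ and $u_i$ grow exponentially at rate $\gamma$. After growth by a factor $\gamma^{-1/2}$, the units jointly produce an output of order one. After growth by a factor of about $\gamma\sqrt N$, the leading unit blows up in (2). The smaller factor decides the outcome, and the two agree at $\gamma=N^{-1/3}$.

### 3.2 The Training Time

**Theorem 3.1.** *In the model of Section 2.1, fix $\alpha\in(0,1)$ and $a\in(0,1/2)\setminus\{1/3\}$. Let $\gamma=N^{-a}$ and $\eta=\alpha\eta_*$, and define*

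$$T_*=\frac{N\gamma}{\sqrt2\,\pi\alpha}\,\log\min\Big(\frac1\gamma,\,N\gamma^2\Big).$$

*Outside an event of vanishing probability, the following hold for each fixed $\tau$.*

*(i) If $a<1/3$ and $L_{\rm aff}<\tau<L_{\rm const}$, then $T_\tau=(1+o(1))T_*$. Up to this time, $\max_i|n_i\cdot e|=o(1)$, and $f$ is within $o(1)$ of an affine function in $L^2$.*

*(ii) If $a>1/3$ and $L_-<\tau<L_{\rm const}$, then $T_\tau=(1+o(1))T_*$. Let $\star$ be the unit with the largest initial $|w_i+u_i|$. Up to time $T_\tau$, the other units together contribute a function of variance $o(1)$. If initially $w_\star+u_\star>0$, which has probability $1/2$, both conclusions hold for every fixed $\tau\in(0,L_{\rm const})$.*

### 3.3 Lower Bounds

The next result covers every $\gamma\le1$, however small, and allows learning rate schedules.

**Theorem 3.2.** *In the model of Section 2.1, fix $\alpha<1$ and let $\gamma=\gamma_N\in(0,1]$. Use any learning rates $0<\eta_t\le2\alpha/\lambda_{\max}(I_{\theta_0})$. If*

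$$t_N=o\bigg(\frac{1+N\gamma^2}{\gamma+\sqrt{\log N/N}}\bigg),$$

*then with probability tending to one, $L(\theta_t)\ge L_{\rm const}-o(1)$ for all $t\le t_N$. In particular, this holds for every choice of $\gamma_N$ when $t_N=o(\sqrt{N/\log N})$.*

Together with Theorem 3.1 as $a\uparrow1/2$, this shows that the optimal exponent of $N$ is $1/2$. Adding a fixed number of layers does not remove the obstruction when the scale is held constant.

**Theorem 3.3.** *Consider a fixed number of batch-normalized ReLU layers of width $N$ and a linear readout. The inputs are as above, and the weights are Gaussian with variance $2/\text{fan-in}$. Hold all scales at $\gamma=\gamma_N\to0$ and all shifts at zero. Let the labels be arbitrary with $\operatorname{Var}y\le1$, and start from $b=\mathbb Ey$. Train all weights and biases by gradient descent with $\eta\le2\alpha/\lambda_{\max}(I_{\theta_0})$, where $\alpha<1$ is fixed.*

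*If $t_N=o(N\gamma+1/\gamma)$, then with probability tending to one, $L(\theta_t)\ge\frac12\operatorname{Var}y-o(1)$ for all $t\le t_N$. This includes every $t_N=o(\sqrt N)$.*

## 4 Comparison with Earlier Predictions

The table gives the number of steps needed to leave the plateau in the model of Section 2.1, omitting constants and logarithms.

| Initial scale | Stability threshold | Steps | First function learned |
|---|---|---|---|
| $\gamma=1$ | $1/N$ | at least $N$ | not determined |
| $\gamma=N^{-a}$, $0<a<1/3$ | $N^{2a-1}$ | $N^{1-a}$ | affine |
| $\gamma=N^{-a}$, $1/3<a<1/2$ | $N^{2a-1}$ | $N^{1-a}$ | one ReLU unit |
| $\gamma\le N^{-1/2}$ | $1$ | at least $\sqrt N$ | not determined |

In the middle rows the learning rate gains a factor $\gamma^{-2}$, while the training time gains only $\gamma^{-1}$. By Proposition 2.1, this gain requires the network to leave its linearization. The trend agrees with the experiments of Wei et al. (2019). Those experiments used deeper networks, momentum and image data, so the comparison is qualitative. We report no new experiments.

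## 5 Conclusion and Future Work

In a teacher–student model, small BatchNorm scales reduce the length of the initial plateau from at least order $N$ to $N^{1/2+o(1)}$. At stable learning rates they cannot reduce it further.

Our results do not cover momentum, mini-batches, a trained shift $\beta$, or learning rates in the catapult regime above the stability threshold (Lewkowycz et al., 2020). The boundary case $a=1/3$ and a matching upper bound for deep networks remain open.

## 6 Supplementary Material

Write $\ell=\log N$. Constants $C$ may depend on the fixed parameters but not on $N$. The notations $g\lesssim h$ and $g=\tilde O(h)$ allow a factor $C\ell^C$. We write $g\prec h$ if $g\le N^{-\epsilon}h$ for some fixed $\epsilon>0$ and all large $N$. The norm $\|\cdot\|$ is Euclidean for vectors indexed by units, and is the operator norm for matrices. A superscript $0$ denotes an initial value.

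### 6.1 Basic Estimates

Let $M$ have rows $n_i$, and write $\operatorname{sd}$ for the standard deviation over $x$. The Gaussian Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ gives the first bound below, and the second follows by duality:

$$\operatorname{sd}\Big(\sum_iz_i\sigma(n_i\cdot x)\Big)\le\|M\|\|z\|,\qquad\|\Phi\|\le\|M\|\operatorname{sd}(y-f).\tag{3}$$

Both also hold for subsets of the units. For a unit vector $z\perp n_i$, we have $z\cdot\Psi_i=\operatorname{Cov}(y-f,\sigma'(n_i\cdot x)\,z\cdot x)$. Cauchy–Schwarz therefore gives

$$|\Psi_i|\le\operatorname{sd}(y-f),\qquad|\Phi_i|\le|n_i\cdot e|+\operatorname{sd}(f).\tag{4}$$

Since $\Delta W_i\perp W_i$, the norms $|W_i|$ never decrease.

By standard Gaussian bounds, the following hold with probability tending to one, and we assume them from now on:

- $\|W^0\|\le C$ and $\|w^0\|^2=2+o(1)$.
- $|w_i^0|+|u_i^0|+\big||W_i^0|-\sqrt2\big|\le C\sqrt{\ell/N}$ for all $i$.
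- $\|w^0\|_4^4+\|u^0\|_4^4\le C/N$ and $\|w^0+u^0\|^2=2+2N/d+o(1)$.
- $|r_0|\le\gamma\sqrt\ell$, $|\sum_iu_i^0|\le\ell$, and $\operatorname{Cov}(f_{\theta_0},y)=o(1)$.

Put $\Gamma=\gamma+\sqrt{\ell/N}$ and

$$\Lambda=|\mathbb E\nabla_\theta f|^2=1+m^2\sum_i(\gamma_i^2+w_i^2).$$

**Proof of Proposition 2.1.** The FIM is $\operatorname{Cov}(\nabla_\theta f)$ plus a rank-one matrix with eigenvalue $\Lambda$. At initialization, (3) bounds the $w$ and $\gamma$ blocks of the covariance by $C\Gamma^2$. Cauchy–Schwarz bounds the $W$ block by $\|c\|^2\le C\Gamma^2$. Hence the two largest eigenvalues satisfy

$$\Lambda_0\le\lambda_1\le\Lambda_0+C\Gamma^2,\qquad\lambda_2\le C\Gamma^2\le C\ell\Lambda_0/N.$$

This proves the first assertion.

The normalized top eigenfunction of the tangent kernel has variance at most $C\Gamma^2/\lambda_1=o(1)$. When $\gamma\to0$, the initial residual is within $o(1)$ of $\mathbb Ey-y$, so its component along this eigenfunction is $o(1)$. Each step multiplies every other component by a number in $[1-C\ell/N,1]$. ∎

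### 6.2 Proof of Theorem 3.2

We have $\eta_t\Lambda_0\le2\alpha$, so $S:=\sum_{t\le t_N}\eta_t$ satisfies $S\Gamma=o(1)$. Fix a small $\rho>0$. Suppose that up to time $t$:

- The vectors $w,(\gamma_i)$ and the matrix $W$ have each moved by at most $\rho$, in Euclidean or Frobenius norm.
- $|w_i|+|\gamma_i|+|u_i|\le C_1\Gamma$ for all $i$, where $C_1$ is twice a constant valid at initialization.

By (3) and (4), $\|c\|$, $\operatorname{sd}(f)$ and $|\Phi_i|$ are $O(\Gamma)$, while $\|\Phi\|$ and $|\Psi_i|$ are $O(1)$.

Even if $\gamma_i$ changes sign, $\Delta|\gamma_i|=\epsilon_i\eta_tw_i(\Phi_i-mr)$ with $|\epsilon_i|\le1$. Write $+$ for the next time step, and put $k_i=\gamma_i^2+\epsilon_iw_iw_i^+$. Then

$$r^+=\Big[1-\eta_t\Big(1+m^2\sum_ik_i\Big)\Big]r+\eta_tm\sum_ik_i\Phi_i .$$

Since $m^2\|w^0\|^2\to1/\pi<1$, the quantity $1+m^2\sum_ik_i$ lies in $[\Lambda_0/C,(1+C\rho)\Lambda_0]$ at the steps before $t$. Also $|\sum_ik_i\Phi_i|\le C\Gamma\sqrt{\Lambda_0}$. For small $\rho$ it follows that

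$$|r^+|\le(1-\eta_t\Lambda_0/C)|r|+C\eta_t\Gamma\sqrt{\Lambda_0}.$$

Summing, $R=\sum_{k\le t}\eta_k|r_k|$ satisfies

$$\sqrt{\Lambda_0}\,R\le C|r_0|/\sqrt{\Lambda_0}+CS\Gamma=o(1).$$

By (1), the three displacements up to time $t+1$ are at most $C(S\Gamma+\sqrt{\Lambda_0}R)=o(1)$. Each of $w_i,\gamma_i,u_i$ moves by at most $C\Gamma(S\Gamma+R)=o(\Gamma)$. This closes the induction.

The covariance $\operatorname{Cov}(f,y)=\sum_ic_i\kappa(n_i\cdot e)$ is $C$-Lipschitz in these parameters, because $\|w\|$, $\|u\|$ and $\max_i|\gamma_i|$ are bounded. It therefore stays $o(1)$, and $L\ge L_{\rm const}-\operatorname{Cov}(f,y)$ gives the result. The last assertion follows from $\Gamma\le C\sqrt{\ell/N}\,(1+N\gamma^2)$. ∎

### 6.3 The Reference Flow

In Sections 6.3–6.5 we use the assumptions of Theorem 3.1. Thus $N^{-1/2}\prec\gamma\prec1$ and $\eta=4\pi\alpha/(N\gamma^2)\prec1$.

Let $X_i=(w_i,u_i,\gamma_i)$ and $X_\circ=(0,0,\gamma)$. Let $\hat X_i(s)$ solve (2) from $X_i^0$. Put $p_i=\hat w_i+\hat u_i$ and $E_\star=4\gamma/|p_\star^0|$.

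Gaussian order statistics give three facts with probability tending to one. First, $|p_\star^0|\asymp\sqrt{\ell/N}$. Second, $|p_i^0|\le(1-\ell^{-2})|p_\star^0|$ for $i\ne\star$, since the relative gap is of order $1/\ell$. Third, at most $N^{4/5}$ units have $|p_i^0|>|p_\star^0|/2$.

We treat the two cases together:

- In case (i), the *bulk* consists of all units and $\bar E=2\gamma^{-1/2}$. All terms involving $\star$ below are omitted.
- In case (ii), the bulk consists of all units except $\star$, and $\bar E=(1+\ell^{-3})E_\star$.

From now on, sums, norms and matrices indexed by units refer to the bulk unless stated otherwise. Define

$$E=e^{\gamma s},\qquad A=E/\sqrt N,\qquad B=\gamma E/\bar E.$$

For $E\le\bar E$ we have $A\le B\le\gamma$, $A=o(\gamma)$ and $\gamma E^2\le4$. In case (i), $A\prec B$. In case (ii), $B\lesssim A$ and $\gamma E^2\prec1$.

Write $\perp$ for projection orthogonal to $e$. Put $|z|_*=\max_{1\le i\le N}|W_i^0\cdot z|$, which is at most $2|z|$, and put $H(w,u,g)=(g^2-\gamma^2+w^2)u$.

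**Claim 6.1.** *With probability tending to one, the following hold for $E\le\bar E$.*

*(a) $\max_i|\hat X_i-X_\circ|\lesssim A$. This maximum is bounded by an increasing function of $s$ with integral $O(\log\ell)$. The same holds for $\star$ while $E\le(1-\ell^{-4}/2)E_\star$.*

*(b) $\sum_i|\hat X_i-X_\circ|^4\le CE^4/N$.*

*(c) $|\sum_iH(\hat X_i)|\lesssim\sqrt NA^3$.*

*(d) $|\sum_j\hat w_j\hat\gamma_jW_j^{0\perp}|_*\lesssim\gamma A$.*

*Proof.* With $q=\hat w-\hat u$, equation (2) gives $p'=\hat\gamma p$, $q'=-\hat\gamma q$, and

$$\hat\gamma^2=\gamma^2+\tfrac14\big(p^2+q^2-(p^0)^2-(q^0)^2\big)=\gamma^2+\hat w^2-(w^0)^2.$$

Thus $\hat\gamma>0$, $|q|\le|q^0|$, and $\hat\gamma=(1+\tilde O(\eta))\sqrt{\gamma^2+p^2/4}$. An antiderivative of $\gamma/(p\sqrt{\gamma^2+p^2/4})$ is $-\operatorname{arsinh}(2\gamma/p)$. Since $\gamma s\le\ell$, integration yields

$$|p_i|=\frac{4\gamma\vartheta_i}{1-\vartheta_i^2},\qquad\vartheta_i=(1+\tilde O(\eta))\frac{|p_i^0|E}{4\gamma}.\tag{5}$$

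On the stated ranges $1-\vartheta_i\ge\ell^{-5}$, and (a) follows.

For (b), all but $N^{4/5}$ units satisfy $|\hat X_i-X_\circ|\le CE(|w_i^0|+|u_i^0|)$. The remaining units are covered by (a).

For (c), note that $H(\hat X_i)=(2\hat w_i^2-(w_i^0)^2)\hat u_i$ is $\tilde O(A^3)$ and is odd in $(w_i^0,u_i^0)$. Condition on these pairs up to sign, which fixes $\star$, and apply Hoeffding's inequality.

For (d), the vectors $W_j^{0\perp}$ are independent of the reference flow. In the inner product with $W_i^0$, the term $j=i$ is $\tilde O(\gamma A)$. The other terms sum to a conditionally Gaussian variable with standard deviation $\tilde O(\gamma E/\sqrt d)$.

A union bound over a grid of mesh $N^{-10}$ makes (c) and (d) uniform in $s$. ∎

### 6.4 Gradient Descent Tracks the Reference Flow

Let $v=\sum_jc_jn_j$. Define a clock by

$$s_0=0,\qquad s_{t+1}=s_t+\eta\nu_t,\qquad\nu=\frac{1-v\cdot e}{4\sqrt2}.$$

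Evaluate $E,A,B$ at $s_t$, and let $\delta_i=X_i-\hat X_i(s_t)$. For a sequence $g$, write $\mathcal S[g]=\eta\sum_{k\le t}g_k$.

In case (i), fix $\rho\in(0,1)$ and let $t_2$ be the first time at which $1-v\cdot e\le\rho$.

In case (ii), put $Z=\gamma_\star$, $Z_1=\sqrt{N\gamma^3}\prec1$ and $\varsigma=\operatorname{sgn}p_\star^0$. Let $t_1$ be the first time at which $E\ge(1-\ell^{-4})E_\star$. Let $t_2$ be the first later time at which $Z\ge Z_1$.

The *tracked* units are the bulk, together with $\star$ up to time $t_1$. The norm $\|\cdot\|_\infty$ is taken over the tracked units.

**Claim 6.2.** *The time $t_2$ is finite. Up to $t_2$ we have $E\le\bar E$ and*

$$\|\delta\|\lesssim\gamma E,\quad\|\delta\|_\infty\prec B,\quad\|W^\perp\|\lesssim1,\quad|v^\perp|\lesssim\gamma E,\quad r=o(1).$$

*In case (ii), $\varsigma w_\star$ and $\varsigma u_\star$ are $(1+o(1))Z$ between $t_1$ and $t_2$.*

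*Proof.* We use induction. Suppose that up to a time $t<t_2$,

$$\begin{gathered}E\le\bar E,\quad\|\delta\|\le\gamma^{3/4}E,\quad\|\delta\|_\infty\le B,\quad\|W^\perp\|\le\gamma^{-1/10},\\|v^\perp|\le1,\quad|r|\le1,\quad\mathcal S[|r|]\le N\gamma^2A.\end{gathered}\tag{6}$$

From $t_1$ on, suppose also that $\varsigma w_\star,\varsigma u_\star\in[Z/2,2Z]$ and that each completed step had $\Delta Z\ge\eta Z^2/20$. At $t_1$, equation (5) shows that $\varsigma w_\star$, $\varsigma u_\star$ and $Z$ are all $(1+o(1))\gamma\ell^4$.

**Step 1: consequences of the hypotheses.** Claim 6.1 gives $\|X-X_\circ\|\le CE$ and $|\gamma_i|\lesssim\gamma$ on the bulk. In case (i), $|\gamma_i|\le3\gamma$. Hence $1/C\le\nu\le C$, and in case (ii), $\nu=(1+o(1))/(4\sqrt2)$. It follows that

$$\mathcal S[\gamma]\le C\ell,\qquad\mathcal S[\gamma E]\le CE.\tag{7}$$

Since $\|M\|\le\|W^\perp\|+\|u\|$, (3) gives $\operatorname{sd}(f)\lesssim1$. Each step multiplies $\gamma_i\pm w_i$ by $1\pm\eta(\Phi_i-mr)>0$. So for all units

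$$\gamma_i>|w_i|,\qquad0<\gamma_i^2-w_i^2\le\gamma^2.\tag{8}$$

Let $\xi_i=|w_i|+|u_i|+|W_i-W_i^0|+A$. For tracked units, (1) and (4) give $|W_i-W_i^0|\lesssim\mathcal S[\gamma|w_i|]$. Therefore

$$\|\xi\|_\infty\lesssim B,\qquad\|\xi\|\lesssim E,\qquad\gamma\|\xi\|_3^3\lesssim\gamma E^2(A+\gamma^{3/2}B)\prec B.\tag{9}$$

Before $t_1$ we have $|c_\star|\lesssim\gamma B$. After $t_1$, the growth of $Z$ gives $\eta\sum Z^2\le CZ$ and $\eta\sum Z^3\le CZ^2$, with sums starting at $t_1$. Thus $\xi_\star\lesssim Z$ after $t_1$, and at all times

$$\mathcal S\big[|c_\star|\bar E/E\big]\lesssim Z_1\prec1.\tag{10}$$

**Step 2: the fields.** Define $\zeta_i$ and $\phi_i$ by

$$\frac{\Psi_i}{|W_i|}=\frac{e-v}{4\sqrt2}+\zeta_i,\qquad\Phi_i=\nu u_i+\phi_i.$$

We will use

$$\|Mn_i\|\le\|W^\perp\|+\|u\||u_i|,\qquad|n_i\cdot v^\perp|\le|v^\perp|_*+\xi_i|v^\perp|.\tag{11}$$

For a tracked unit, the vector $\sum_jc_j\kappa_2'(n_i\cdot n_j)n_j$ has norm at most $\|M\|\|c\|_\infty\|Mn_i\|\lesssim\gamma^{2/5}B$. Expanding $\Psi_i$ then gives

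$$|\zeta_i|\le C|v^\perp|_*+C|c_\star|+\tilde O(\xi_i+\gamma^{2/5}B).\tag{12}$$

With $\tilde c_j=c_j/|W_j|$, summing the updates of $W_j$ gives the identity

$$v^\perp_t=\sum_j\tilde c_{j,t}W_j^{0\perp}+\eta\sum_{k<t}\sum_j\tilde c_{j,t}c_{j,k}\Big(\zeta_{j,k}^\perp-\frac{v_k^\perp}{4\sqrt2}\Big).\tag{13}$$

The first sum has Euclidean norm $\tilde O(\gamma E)$. Its coefficient vector differs from $(\hat w_j\hat\gamma_j/\sqrt2)_j$ by $\tilde O(\gamma\|\delta\|+\gamma BE)\prec B$ in norm. By Claim 6.1(d), the first sum is therefore $\prec B$ in $|\cdot|_*$.

Now insert (12) in (13), and use either $|\cdot|$ or $|\cdot|_*$. The terms not involving $v^\perp$ total $\prec B$, by (7), (9), (10) and Hölder's inequality. The coefficient of $v_k^\perp$ is at most $C\eta\|c_k\|\max_{k'\le t}\|c_{k'}\|$. By (7), these coefficients sum to $O(1)$ in case (i) and to $o(1)$ in case (ii). Grönwall's inequality yields

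$$|v^\perp|\lesssim\gamma E,\qquad|v^\perp|_*\prec B,\qquad|\zeta_i|\lesssim B+|c_\star|.\tag{14}$$

Summing (1) again gives $\|W^\perp-W^{0\perp}\|_F\lesssim\gamma E^2$. Hence $\|W^\perp\|\lesssim1$ and $\|M\|\lesssim E$.

For every unit, expanding $\Phi_i$ gives

$$|\phi_i|\lesssim\xi_i^2+|n_i\cdot v^\perp|+\sum_j|c_j|(n_i\cdot n_j)^2+|c_\star||n_i\cdot n_\star|.$$

By (11), $\sum_j(n_i\cdot n_j)^2\lesssim1$ for tracked $i$. The symmetric bulk matrix with entries $(n_i\cdot n_j)^2$ thus has operator norm $\tilde O(1)$. We obtain

$$\|\phi\|\lesssim(\gamma+|c_\star|)E,\qquad\|\phi\|_\infty\lesssim B'+|c_\star|\quad\text{with }B'\prec B.\tag{15}$$

For $\star$ after $t_1$, the same expansion with $\|Mn_\star\|\lesssim1+EZ$ gives $|\phi_\star|\prec Z$. Also $\zeta_\star=o(1)$, because $\xi_\star$, $|v|$ and $\operatorname{sd}(f)$ are $o(1)$.

**Step 3: the mean error.** Summing over all $N$ units, (1) gives exactly

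$$r^+=(1-\eta\Lambda)r+\eta m\sum_i(\gamma_i^2+w_i^2)\Phi_i+\eta^2m\sum_ic_i(\Phi_i-mr)^2.\tag{16}$$

Here $\eta\Lambda=2\alpha+o(1)$ and $\eta^2\sum_i|c_i|\le C\eta$. So there is a fixed $\chi<1$ such that

$$|r^+|\le\chi|r|+C(F+F_\star),\tag{17}$$

where $F_\star=\eta Z^2|\Phi_\star|$ and, with sums over the bulk,

$$F=\eta\gamma^2\Big|\sum_iu_i\Big|+\eta\Big|\sum_iH(X_i)\Big|+\eta\sum_i\gamma_i^2|\phi_i|+\eta^2\sum_i|c_i|\Phi_i^2.$$

By (15) and $\|\Phi\|\lesssim E$, the last two terms are $\tilde O((\gamma+|c_\star|)A)$.

For the first term, use $\Delta u_i=\eta c_i(\nu+\zeta_i\cdot e)$ together with

$$m\sum_ic_i=r-(b-\mathbb Ey)-mc_\star,\qquad|b-\mathbb Ey|\le\mathcal S[|r|].$$

Then (6), (7), (10) and (14) give

$$\Big|\sum_iu_i\Big|\lesssim1+\mathcal S[|r|]/\gamma+\gamma\sqrt NE\lesssim N\gamma A.$$

For the second term, $|\nabla H(X)|\le C(\gamma|X-X_\circ|+|X-X_\circ|^2)$. Claim 6.1(b,c) therefore gives

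$$\Big|\sum_iH(X_i)\Big|\le\tilde O(\sqrt NA^3)+C\gamma E\|\delta\|.$$

Combining these estimates,

$$F\le\tilde O\big((\gamma+|c_\star|)A\big)+\frac{CA\|\delta\|}{\gamma\sqrt N}.\tag{18}$$

The last term carries no logarithmic factor, which is needed in Step 4.

Before $t_1$, $F_\star\lesssim A/N$. After $t_1$, $F_\star\le C\eta Z^3$, and these steps contribute at most $C\eta Z_1^2\le C\gamma\lesssim A$ to $\mathcal S[F_\star]$. Hence $\mathcal S[F_\star/A]\lesssim1$.

**Step 4: the tracking error.** The Jacobian of (2) at $X$ has norm at most $\gamma+C|X-X_\circ|$. Let $h$ be the maximum of $|\hat X_i-X_\circ|+|\delta_i|$ over tracked units. One Euler step along the reference flow has error $\tilde O(\eta^2\gamma^2A)$. Comparing it with (1) gives

$$|\delta_i^+|\le\big(1+\eta\nu(\gamma+Ch)\big)|\delta_i|+\tilde O\big(\eta\gamma[\,|\phi_i|+(\gamma+|c_\star|)\xi_i]\big)+C\eta\gamma_i|r|.\tag{19}$$

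Let $\omega_t=\prod_{k<t}(1+\eta\nu_k(\gamma+Ch_k))^{-1}$. Claim 6.1(a) and (7) give $\mathcal S[h]=O(\log\ell)$, so $1\lesssim\omega E\le C$. Since $\omega$ decreases, (17) and (18) imply

$$\mathcal S[\omega|r|]\le C\eta|r_0|+C\mathcal S[\omega(F+F_\star)]\le\tilde O(N^{-1/2})+\frac{C\,\mathcal S[\omega A\|\delta\|]}{\gamma\sqrt N}.$$

Taking Euclidean norms in (19) and using (15), we find

$$\omega_{t+1}\|\delta_{t+1}\|\le\tilde O(\gamma)+C\gamma\sqrt N\,\mathcal S[\omega|r|]\le\tilde O(\gamma)+C\,\mathcal S[\omega A\|\delta\|].$$

By (7), $\mathcal S[A]\le C$. Grönwall's inequality now gives

$$\|\delta_{t+1}\|\lesssim\gamma E,\qquad\mathcal S[\omega|r|]\lesssim N^{-1/2},\qquad\mathcal S[|r|]\lesssim A.$$

Taking maxima in (19) instead, and using (10) and (15), gives

$$\omega_{t+1}\|\delta_{t+1}\|_\infty\lesssim\gamma\,\mathcal S\big[\omega(B'+\gamma B+|c_\star|+|r|)\big]\prec\gamma/\bar E.$$

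Thus $\|\delta_{t+1}\|_\infty\prec B$. Equations (1), (13) and (17) extend the improved bounds on $W^\perp$, $v^\perp$ and $\mathcal S[|r|]$ to time $t+1$. Equation (17) also gives $r=o(1)$. After $t_1$ the initial error has decayed, and it gives $|r|\le Z^2$ for large $N$: indeed $F\lesssim\gamma^2+\gamma Z^2$, so in all cases $|r|\lesssim Z^2$, and only this weaker bound is used below.

**Step 5: the remaining hypotheses.** In case (i), (5) and the tracking bounds give

$$v\cdot e=\frac{\gamma E^2\|p^0\|^2}{4\sqrt2}+o(1).\tag{20}$$

Since $v\cdot e<1$ and $\|p^0\|^2\ge2-o(1)$, we have $\gamma E^2\le3$. Thus $E$ stays a fixed factor below $\bar E$.

In case (ii) after $t_1$, we have $|\phi_\star|+|r|=o(Z)$ and $\zeta_\star=o(1)$. Therefore

$$\Delta Z=(1+o(1))\eta\nu w_\star u_\star,\qquad\Delta(u_\star^2-Z^2)=o(\eta Z^3).$$

Together with (8), this shows that $\varsigma w_\star$ and $\varsigma u_\star$ remain $(1+o(1))Z$, and that $\Delta Z\ge\eta Z^2/20$. Summing the increments of $1/Z$ gives $\eta(t-t_1)\le C/(\gamma\ell^4)$. Hence $E\le(1+C\ell^{-4})E_\star$.

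In both cases, one step changes $E$ by a factor $1+O(\eta\gamma)$, so $E_{t+1}\le\bar E$. This closes the induction, and (7) shows that $t_2$ is finite. ∎

### 6.5 Proof of Theorem 3.1

**Case (i).** The linear part of $f$ is $v\cdot x/2$. The part orthogonal to affine functions has variance

$$\sum_{i,j}c_ic_j\kappa_2(n_i\cdot n_j)\lesssim\|c\|^2\le C\gamma.$$

Up to $t_2$, Claim 6.2 therefore gives $\max_i|n_i\cdot e|=o(1)$ and

$$L=L_{\rm aff}+\tfrac18(1-v\cdot e)^2+o(1).$$

Choose $\rho$ with $L_{\rm aff}+\rho^2/8<\tau$. Then $T_\tau\le t_2$, and (20) shows that $\gamma E^2\asymp1$ at time $T_\tau$.

While $\gamma E^2\le1/\ell$, the clock has speed $(1+o(1))/(4\sqrt2)$. The remaining growth takes $O(\log\ell/(\eta\gamma))$ steps. Hence

$$T_\tau=(1+o(1))\frac{2\sqrt2\,\log(1/\gamma)}{\eta\gamma}=(1+o(1))T_*.$$

**Case (ii).** Up to $t_2$ we have $\operatorname{sd}(f)=o(1)$, so $T_\tau>t_2$. The clock has speed $(1+o(1))/(4\sqrt2)$ throughout, so

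$$t_2=(1+o(1))\frac{4\sqrt2\,\log E_\star}{\eta\gamma}=(1+o(1))T_*.$$

We show that the loss reaches $\tau$ within $O(1/(\eta Z_1))=o(T_*)$ further steps.

*The bulk remains negligible.* Fix a constant $K$ and a small $\epsilon>0$. Consider the times after $t_2$ for which

$$Z\le K,\qquad\eta\sum Z^2\le K,\qquad\eta(t-t_2)\le K/Z_1,\tag{21}$$

with time sums starting at $t_2$. Suppose inductively that $|r|\le1$, that $\eta\Lambda$ is close to $2\alpha$, and that $\gamma_i$ and $|W_i-W_i^0|$ are at most $N^\epsilon\gamma$ on the bulk.

Then (8) persists and $\|M\|\le CN^\epsilon\gamma\sqrt N$. Let $f_{\rm bulk}$ be the contribution of the bulk. Since $\gamma\le Z_1^2$, (3) and (4) give

$$\operatorname{sd}(f_{\rm bulk})\le CN^{3\epsilon}Z_1^2,\qquad|\Phi_i|\le C(N^{3\epsilon}Z_1^2+Z^2),\qquad\|\Phi\|\le CN^\epsilon\gamma\sqrt N.$$

Equation (16) then gives

$$|r^+|\le\chi|r|+C(N^{3\epsilon}Z_1^2+\eta Z^2).\tag{22}$$

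At $t_2$ we have $|r|\lesssim Z_1^2$. So $r=o(1)$ and $\eta\sum|r|\prec1$ for small $\epsilon$.

It follows that $\eta\sum(|\Phi_i|+|r|)=O(1)$. Each bulk $\gamma_i$ thus grows by a bounded factor and remains $\tilde O(\gamma)$. Each bulk $W_i$ moves by $\tilde O(\gamma^2/Z_1)\prec\gamma$. The relative change of $\Lambda$ is

$$\tilde O\Big(\eta\sum\big(\|\Phi\|/\sqrt N+|r|\big)\Big)+O(\eta)=o(1).$$

The inductive bounds therefore hold throughout (21). Finally, $|W_\star|^2=2+o(1)$, since its increments are $O(\eta^2Z^4)$.

*The leading unit reaches a fixed size.* The bulk changes $\Phi_\star$ and $\Psi_\star$ by at most $\operatorname{sd}(f_{\rm bulk})=o(Z_1)$. By (22), $r=o(Z)$ while $Z$ increases. Fix a small $z_0>0$. While $Z\le z_0$, the computation in Step 5 holds with relative errors $O(z_0)+o(1)$.

Hence $\varsigma w_\star$ and $\varsigma u_\star$ stay in $[Z/2,2Z]$, and $\Delta Z\ge\eta Z^2/20$. The scale $Z$ reaches $z_0$ within $C/(\eta Z_1)$ steps, with $\eta\sum Z^2\le C$. These constants do not depend on $K$.

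*The leading unit converges.* By (8), $|w_\star|=Z+o(1)$. Put $c=c_\star$ and $z=n_\star\cdot e$. On any further bounded interval of $\eta t$, (1) is an Euler scheme with vanishing step and vanishing perturbation for

$$\dot c=2|c|\big(\kappa(z)-c\,\kappa(1)\big),\qquad\dot z=\tfrac12c\,\kappa'(z)(1-z^2).$$

Its initial point lies in a fixed compact subset of $\{\varsigma c>0,\ 0<\varsigma z<1\}$. The loss of the network is

$$L_{\rm const}-c\,\kappa(z)+\tfrac12c^2\kappa(1)+o(1).$$

Along the limiting flow, $\varsigma z$ increases. The first equation is logistic, so $\varsigma c$ stays between two positive constants. Hence $z\to\varsigma$ and $c\to\kappa(\varsigma)/\kappa(1)$. The limiting loss decreases to

$$L_{\rm const}-\frac{\kappa(\varsigma)^2}{2\kappa(1)},$$

which is $0$ for $\varsigma=1$ and $L_-$ for $\varsigma=-1$.

By compactness, the loss falls below any fixed larger $\tau$ within a bounded flow time. Choosing $K$ large enough ensures that (21) holds until then. By symmetry of the initialization, $\varsigma=1$ has probability $1/2$. ∎

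### 6.6 Proof of Theorem 3.3

Let $g^0=x$ and $g^l=\sigma(\hat z^l)$, where

$$\hat z_i^l=W_i^l\cdot(g^{l-1}-\mathbb Eg^{l-1})/s_i^l$$

and $s_i^l$ is the standard deviation of the numerator. The hidden scales cancel in the normalization. If $g$ is the last hidden layer, then $f=\gamma\,w\cdot g+b$.

**Claim 6.3.** *With probability tending to one, there is a ball of fixed radius around the initial hidden weights, in Frobenius norm, on which:*

*(a) $\|\operatorname{Cov}(g)\|\le C$ and $|\mathbb Eg|^2\asymp N$.*

*(b) The map from the hidden weights to $g\in L^2(\mathbb R^d;\mathbb R^N)$ is $C$-Lipschitz, and its backpropagation derivative has norm at most $C$.*

*Proof.* We first argue by induction on the layer at initialization. Suppose that $g^{l-1}$ is $C$-Lipschitz in $x$ and that each coordinate has variance at least $1/C$. By the Poincaré inequality, its covariance $\Sigma$ has norm at most $C$.

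Concentration of the Gaussian quadratic forms $(s_i^l)^2=W_i^{l\top}\Sigma W_i^l$ gives $s_i^l\ge1/C$ for all $i$. Since $\|W^l\|\le C$, both $\hat z^l$ and $g^l$ are $C$-Lipschitz in $x$.

Each $\hat z_i^l$ has mean zero, variance one and, by Gaussian concentration, a bounded fourth moment. Hölder's inequality gives $\mathbb Eg_i^l=\frac12\mathbb E|\hat z_i^l|\ge1/C$. Cauchy–Schwarz then gives $\mathbb P(g_i^l=0)\ge1/C$. Hence $\operatorname{Var}g_i^l\ge1/C$, which completes the induction.

Now perturb the weights. In $L^2$, the centered pre-activation vector changes by at most

$$C\big(\|\Delta W^l\|_F+\|\Delta g^{l-1}\|_{L^2}\big).$$

Each $s_i^l$ changes by no more than this. Normalization multiplies the change in coordinate $i$ by at most $2/s_i^l$, and $\sigma$ is $1$-Lipschitz. The same bounds apply to derivatives.

By induction on the layer, all $s_i^l$ stay above $1/C$ on a small fixed ball, and (b) holds there. The Lipschitz bounds in $x$ persist, and $\mathbb Eg$ moves by $O(1)$. This proves (a). ∎

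Put $\Lambda=1+\gamma^2|\mathbb Eg|^2\asymp1+N\gamma^2$. Initially $\Lambda\le|\mathbb E\nabla_\theta f|^2\le\lambda_{\max}(I_{\theta_0})$. On the ball, $\Lambda$ changes by a factor $1+o(1)$. The assumption on $t_N$ gives $\eta\gamma t_N=o(1)$.

Suppose that the hidden weights are in the ball, $\|w\|\le2$ and $|r|\le1$. Then $\operatorname{sd}(f)\le C\gamma$. One step moves the hidden weights by $O(\eta\gamma)$, and

$$\Delta w=-\eta\gamma r\,\mathbb Eg+O(\eta\gamma),\qquad r^+=(1-\eta\Lambda)r+O(\eta\gamma^2\sqrt N).$$

With probability tending to one, $|r_0|\le\gamma\sqrt\ell$ and $r_0=o(1)$. It follows that $r$ stays $o(1)$ and

$$\eta\sum_{k\le t}|r_k|\le\frac C\Lambda\big(|r_0|+\eta t\gamma^2\sqrt N\big).$$

The total displacement of $w$ and the hidden weights is therefore at most $C(\sqrt{\ell/N}+\eta\gamma t_N)=o(1)$. The three assumptions persist up to $t_N$. Throughout this period $\operatorname{sd}(f)=o(1)$, and so $L\ge\frac12\operatorname{Var}y-o(1)$. ∎
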